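\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{note}[thm]{Note}

\newcommand{\ScD}{\mathrm{Sc}_{\mathbf{D}}}
\newcommand{\ScC}{\mathrm{Sc}_{\mathbf{C}}}
\newcommand{\ScR}{\mathrm{Sc}_{\mathbf{R}}}
\newcommand{\ScRR}{\mathrm{Sc}_{\mathbf{\&}}}
\newcommand{\ScX}{\mathrm{Sc}_{\mathbf{X}}}
\newcommand{\adv}{\operatorname{adv}}
\newcommand{\PP}{\mathcal{P}}

\title{Dodgson's Rule and Cloning\\ A Proof by Exchanging Swaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dodgson's rule may elect a different alternative once every voter has been
cloned. \citet{Mc08} proved that the effect on the scores is small: with
$m\ge2$ alternatives, strict rankings, and pairwise ties counted as
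sufficient, the Dodgson Clone (DC), Dodgson Relaxed (DR) and Dodgson Relaxed
and Rounded (D\&) scores fall short of the Dodgson score by less than
$(m-1)!(m-1)e$. We prove this directly from the definitions, by a single
exchange of swaps between the clones of two voters. The proof needs no linear
programme and no classification of votes, and it gives the smaller constant
$(m-1)2^{m-2}$. We also recover the consequence that, for fixed $m$, the three
rules converge to Dodgson's rule under the Impartial Anonymous Culture
assumption.
\end{abstract}

\section{Introduction}

Dodgson's rule is easy to state and hard to apply. \citet{BTT89} showed that
recognising its winners is NP-hard, and \citet{HHR97} that the problem is
complete for parallel access to NP. \citet{Fi77} suggested a variant, now called
Dodgson Clone, which is unaffected by cloning the electorate, and
\citet{RSV03} computed it in polynomial time by linear programming.
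\citet{KMVS26} have recently placed this variant within a general study of
elections with a continuum of voters.

It is natural to ask how much is changed by adopting the variant.
\citet{Mc08} introduced the two intermediate rules DR and D\&, and proved in his
Theorem~3.5 that, with $m\ge2$ alternatives and any number of voters, the scores
of each alternative $d$ satisfy
\begin{equation}\label{eq:old}
\ScD(d)-(m-1)!(m-1)e<\ScC(d)\le\ScR(d)\le\ScRR(d)\le\ScD(d).
\end{equation}
From this he deduced that, for fixed $m$, the four rules agree with probability
tending to one under the Impartial Anonymous Culture (IAC) assumption. His
proof of \eqref{eq:old}, the only one we know of in the literature, begins by
expressing the scores through an integer programme and its relaxations. It
merges votes into equivalence classes, estimates the number of classes by the
series for $e$, rewrites the programme in cumulative variables, and rounds
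those variables up.

We keep the idea of rounding up, but do without the programme, the classes and
the change of variables. Given a solution for the cloned electorate, we raise
$d$ in each original vote as far as it was raised in any clone of that vote.
Swaps are wasted only on alternatives that $d$ passed in some of the clones and
not in others. If two voters have the same non-empty set of such alternatives,
one can hand these swaps to the other. So each set need occur only once, and
the waste is at most the total size of all subsets of $m-1$ alternatives, which
is $(m-1)2^{m-2}$.

Exchanges of this general kind are known in integer programming, where
\citet{ES06} combine them with the pigeonhole principle to find solutions with
few non-zero variables. In voting, \citet[Lemma~6]{FMS19} limit the number of
fractionally treated voters in a bribery problem by taking a basic solution of
a linear programme. We show in Note~\ref{note:quad} that this heavier method
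would reduce the constant further. The algorithms of \citet{Ca12} give a
different kind of guarantee, approximating the Dodgson score to within a factor
of $O(\log m)$.

The new proof occupies Section~\ref{sec:exchange}. In Section~\ref{sec:iac} we
derive convergence under IAC. The counting argument there is
McCabe-Dansted's, and we give it in full to keep the paper self-contained.

\section{Preliminaries}

We follow the terminology of \citet{Mc08}. There are $n\ge1$ agents and $m\ge2$
alternatives. A \textbf{vote} is a linear order of the alternatives, and a
\textbf{profile} $\PP$ assigns a vote to each agent. Forgetting who cast which
vote leaves a multiset, the \textbf{voting situation}. Under \textbf{IAC} the
voting situation is drawn uniformly at random. We write $\PP^k$ for the profile
containing $k$ clones of each agent of $\PP$.

If $n_{bd}$ agents rank $b$ above $d$, the \textbf{advantage} of $b$ over $d$ is
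$\adv(b,d)=\max(0,n_{bd}-n_{db})$. We put $F(b,d)=\lceil\adv(b,d)/2\rceil$. An
alternative over which no other has a positive advantage is a
\textbf{Condorcet-tie winner}. The \textbf{Dodgson score} $\ScD[\PP](d)$, or
$\ScD(d)$ for short, is the least number of swaps of adjacent alternatives that
turns $d$ into a Condorcet-tie winner.

\begin{defn}
Fix $d$, and call the other alternatives its \textbf{rivals}. A \textbf{lift}
moves $d$ up $h\ge0$ places in one vote, \textbf{passing} the $h$ rivals
immediately above it. A \textbf{plan} consists of one lift for each vote, and
its \textbf{cost} is the total number of passes. A plan is \textbf{successful}
if it makes $d$ a Condorcet-tie winner, that is, if it passes each rival $b$ at
least $\adv(b,d)/2$ times.
\end{defn}

It is standard, and underlies the programme of \citet{BTT89}, that $\ScD(d)$ is
the least cost of a successful plan. To see why, make arbitrary swaps in a
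vote, and suppose that the highest rival overtaken by $d$, say $b$, began $h$
places above $d$. Then $b$ was swapped with $d$, and each of the $h-1$
alternatives between them was swapped with $b$ or with $d$. A lift of $h$
places therefore costs no more, and it serves $d$ at least as well.

The remaining scores allow votes to be divided into rational fractions.
Dividing every vote into $k$ equal parts is the same as cloning it $k$ times
and dividing costs by $k$, so they may be stated as follows.
\begin{itemize}
\item The \textbf{DC score} is $\ScC(d)=\inf_k\ScD[\PP^k](d)/k$.
\item The \textbf{DR score} $\ScR(d)$ is the infimum of $\text{cost}/k$, over
all $k$ and all plans for $\PP^k$ that pass each rival $b$ at least $kF(b,d)$
times. Here $F$ is computed in $\PP$.
\item The \textbf{D\& score} is $\ScRR(d)=\lceil\ScR(d)\rceil$.
\end{itemize}
We shall not need to know that the infima are attained. Each rule elects the
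alternatives whose score is least. Throughout, we write
\[
B=(m-1)2^{m-2}.
\]

\section{Exchanging Swaps between Clones}\label{sec:exchange}

\begin{defn}
Given a plan for $\PP^k$, the \textbf{split set} $S_i$ of agent $i$ is the set
of rivals that $d$ passes in some, but not all, of the $k$ clones of $i$.
\end{defn}

The clones of $i$ all cast the same vote, so the longest of their lifts passes
exactly the rivals passed by the shortest, together with $S_i$.

\begin{lem}\label{lem:exchange}
For every $k$, there is a cheapest successful plan for $\PP^k$ in which no two
agents have the same non-empty split set.
\end{lem}

\begin{proof}
Let $s_i$ be the number of swaps spent on the clones of agent $i$. Among the
cheapest successful plans, take one for which $(s_1,\ldots,s_n)$ is
lexicographically greatest. Suppose that $S_i=S_j\ne\emptyset$ with $i<j$.
Extend a shortest lift of $i$ to match the longest lift of $i$, and cut back a
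longest lift of $j$ to match the shortest lift of $j$. The first change adds one
pass of each rival in $S_i$, and the second removes one pass of each rival in
$S_j$. So the plan is still successful and has the same cost. But $s_i$ has
grown while $s_1,\ldots,s_{i-1}$ are unchanged, a contradiction.
\end{proof}

\begin{thm}\label{thm:main}
For every profile on $m\ge2$ alternatives and every alternative $d$,
\[
\ScD(d)-(m-1)2^{m-2}\le\ScC(d)\le\ScR(d)\le\ScRR(d)\le\ScD(d).
\]
In particular \eqref{eq:old} holds, since $2^{m-2}\le(m-1)!$.
\end{thm}

\begin{proof}
Fix $k$ and take the plan of Lemma~\ref{lem:exchange}. In $\PP$, give each agent
the longest lift received by any of its clones. This passes each rival at least
$1/k$ times as often as the plan for $\PP^k$ does. The advantages in $\PP$ are
$1/k$ times those in $\PP^k$, so the new plan is successful. The longest lift of
$i$ exceeds the shortest by $|S_i|$, and so exceeds the average by at most
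$|S_i|$. Hence
\[
\ScD(d)\le\frac{\ScD[\PP^k](d)}{k}+\sum_i|S_i|.
\]
The non-empty $S_i$ are distinct, so each of the $m-1$ rivals belongs to at
most $2^{m-2}$ of them, and $\sum_i|S_i|\le B$. As $k$ was arbitrary, the first
inequality follows.

The others come straight from the definitions. The plans allowed for DR are
successful, so $\ScC(d)\le\ScR(d)$. When $k=1$ every successful plan is allowed,
so $\ScR(d)\le\ScD(d)$. As $\ScD(d)$ is an integer, this remains true when
$\ScR(d)$ is rounded up.
\end{proof}

\begin{cor}\label{cor:close}
If $a$ is a Dodgson winner and $z$ is a Dodgson, DC, DR or D\& winner, then
$0\le\ScD(z)-\ScD(a)\le B$.
\end{cor}

\begin{proof}
If $z$ wins under rule $X$, then
$\ScD(a)\le\ScD(z)\le\ScX(z)+B\le\ScX(a)+B\le\ScD(a)+B$.
\end{proof}

\begin{note}\label{note:quad}
The usual argument about basic solutions replaces $B$ by $(m-1)^2$, at the
price of some linear algebra. Nothing else in the paper depends on this.
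Describe a cheapest successful plan for $\PP^k$ by the fractions $x_{ih}$ of the
clones of $i$ that are lifted $h$ places. Consider all non-negative rational
arrays with $\sum_hx_{ih}=1$ that pass each rival the same total amount as this
one. They all have the same cost. Choose one with the fewest non-zero entries,
and define $S_i$ from the longest and shortest lifts of $i$ that have positive
weight. Suppose the indicator vectors of the non-empty $S_i$ satisfied a
non-trivial rational relation $\sum_ic_i\mathbf{1}_{S_i}=0$. We could then move
weight $tc_i$ from the shortest lift of each such $i$ to its longest, increasing
$t$ from $0$ until an entry vanished, contrary to our choice. So at most $m-1$
of the $S_i$ are non-empty, and the rounding above adds at most $(m-1)^2$.
\end{note}

\section{Counting Close Elections under IAC}\label{sec:iac}

By Corollary~\ref{cor:close}, the rules can disagree only when two Dodgson
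scores are close. Following \citet{Mc08}, we count such elections by reversing
votes. Fix distinct alternatives $a$ and $z$, and put
$\Delta=\ScD(z)-\ScD(a)$. Let $\mathbf{v}$ be a vote with $a$ first and $z$
last, and let $\tilde{\mathbf{v}}$ be its reverse.

\begin{lem}\label{lem:reverse}
If $\PP'$ is obtained from $\PP$ by changing one vote from $\tilde{\mathbf{v}}$
to $\mathbf{v}$, then $\Delta$ is strictly greater in $\PP'$ than in $\PP$.
\end{lem}

\begin{proof}
When a vote with $d$ last is replaced by one with $d$ first, the number of times
that each rival $b$ must be passed drops from $F(b,d)$ to $\max(0,F(b,d)-1)$. So
a score of zero stays zero. A positive score falls: take a cheapest successful
plan and cancel one non-zero lift, choosing the lift in the replaced vote if it
is non-zero. What remains does not use the replaced vote, and has lost at most
one pass of each rival.

Apply this to $a$, going from $\PP$ to $\PP'$, and to $z$, going from $\PP'$ to
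$\PP$. We find that $\Delta$ strictly increases unless
$\ScD[\PP](a)=\ScD[\PP'](z)=0$. That cannot happen, for if $a$ at least ties $z$
in $\PP$ then it defeats $z$ in $\PP'$.
\end{proof}

\begin{lem}\label{lem:count}
Under IAC, $\Delta$ takes any given value with probability at most
$(m!-1)/(n+m!-1)$.
\end{lem}

\begin{proof}
Map each voting situation to the one obtained by changing all its votes
$\tilde{\mathbf{v}}$ to $\mathbf{v}$. By Lemma~\ref{lem:reverse}, distinct
situations with the same image have distinct values of $\Delta$. The images use
only $m!-1$ kinds of vote, so the probability is at most
\[
\binom{n+m!-2}{n}\bigg/\binom{n+m!-1}{n}=\frac{m!-1}{n+m!-1}.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:iac}
Under IAC with $n$ agents and $m\ge2$ alternatives, let
\[
p=(B+1)\,\frac{m!-1}{n+m!-1}.
\]
For distinct $a$ and $z$, the probability that $a$ is a Dodgson winner and $z$
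is a Dodgson, DC, DR or D\& winner is at most $p$. The four rules have the same
unique winner with probability at least $1-m(m-1)p$, which tends to $1$ as
$n\to\infty$ with $m$ fixed.
\end{thm}

\begin{proof}
By Corollary~\ref{cor:close}, the first event requires
$\Delta\in\{0,1,\ldots,B\}$, and Lemma~\ref{lem:count} applies to each of these
values. If the event occurs for none of the $m(m-1)$ pairs $(a,z)$, then a
Dodgson winner is the only winner under all four rules.
\end{proof}

\begin{note}
In place of $p$, \citet{Mc08} has $(m-1)!(m-1)e\,(m!-2)/(n+m!-2)$, where the
fraction reflects a small slip in simplifying the ratio of binomial
coefficients. For $m\ge3$, Theorem~\ref{thm:iac} implies his bounds even as
printed. Our fraction is at most $5/4$ times his, we have
$B+1\le\frac54(m-1)!(m-1)$, and $(5/4)^2<e$. For $m=2$ all four rules are
majority rule.
\end{note}

The agreement can also be certified from the DC scores alone. By
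Theorem~\ref{thm:main}, a DC winner that leads by more than $B$ is the unique
Dodgson winner, and this test fails only if two Dodgson scores are within $2B$
of each other. For fixed $m$, Lemma~\ref{lem:count} shows that this has
probability $O(1/n)$ under IAC. We thus recover the algorithm that
\citet{Mc08}, extending a notion of \citet{HH05}, calls frequently
self-knowingly correct over IAC.

\section{Conclusion}

The bound on the distance between the Dodgson score and its relaxations follows
from one observation: two agents whose clones are split over the same rivals
can trade those swaps at no cost, however different their votes may be.
Counting sets of rivals then takes the place of counting types of vote.

The simpler proof also gives a better guarantee. With five alternatives the
constant in \eqref{eq:old} is about $261$, while Theorem~\ref{thm:main} gives
$32$ and Note~\ref{note:quad} gives $16$. We do not claim that these constants
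are the best possible. None of them involves an assumption about voter
behaviour. So, for fixed $m$, the DC, DR and D\& rules converge to Dodgson's
rule in any model in which the gap between the two lowest Dodgson scores tends
to infinity in probability, and IAC is one such model.

\end{document}
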